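\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}

\title{Uniform Quadratic Optimization beyond the Strong Duality Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform quadratic optimization with $p$ constraints in $\R^n$ is hidden convex when $p\le n$, and so is the problem of finding the smallest ball that encloses an intersection of $p$ balls. We determine, up to logarithmic factors, how fast this tractability is lost as the excess $k=p-n$ grows. For convex constraints, we give a deterministic polynomial-time algorithm with ratio $O(\sqrt{k\log(k+1)})$ for both problems. The ratio depends neither on the dimension nor on the data. Under the Exponential Time Hypothesis, the ratio $o(\sqrt k/\log k)$ is impossible, even if the running time is multiplied by an arbitrary function of $k$. With two-sided constraints, the problem is strongly NP-hard already for $p=n+1$, the case left open by Wang and Xia. As an extension, we approximate nonconvex quadratic programming over a standard-form polytope with $k$ equations within $O(k)$, for any number of variables.
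\end{abstract}

\section{Introduction}
This paper concerns the uniform quadratic optimization problem
\begin{eqnarray*}
{\rm (UQ_+)}~~&\max_{x\in\R^n}& f_0(x)\\
&{\rm s.~t.}& l_i\le f_i(x)\le u_i,\quad i=1,\ldots,p,
\end{eqnarray*}
in which all the functions $f_i(x)=x^TQx+2b_i^Tx+d_i$ have the same matrix $Q\succ0$. We call it \emph{convex-constrained} if $l_i=-\infty$ and $u_i<+\infty$ for every $i$. In the inner product $x^TQy$, the feasible region is then an intersection of balls,
\[
\Omega=\{x\in\R^n:\ \|x-a_i\|^2\le r_i^2,\ i=1,\ldots,p\}.
\]
This case arises as the inner maximization in the Chebyshev center problem
\[
{\rm (CC)}\qquad \min_z\max_{x\in\Omega}\|x-z\|^2 .
\]

The difficulty of both problems is governed by the \emph{excess}
\[
k=p-n .
\]
Beck \cite{Be07,Be09} proved strong duality for $k\le0$ and thereby solved (CC) by a convex quadratic program. Wang and Xia \cite{WX} extended strong duality to two-sided constraints, showed that (UQ$_+$) is NP-hard for $k\ge2$, and left the case $k=1$ open. Xia, Yang and Wang \cite{XYW} proved that (CC) is NP-hard. They also showed that (CC) and the convex-constrained (UQ$_+$) are polynomially solvable for each fixed $k$.

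Two kinds of approximation bounds are available when $k$ is part of the input. The first kind depends on the data. Beck's relaxation of (CC) is accurate within the factor $\big((\sqrt2+\gamma)/(1-\gamma)\big)^2$, where $\gamma=\min_x\max_i\|x-a_i\|/r_i$ \cite{WX,XYW}. For this relaxation a dependence on the data is unavoidable, even at $k=1$. Indeed, for the two intervals with centers $\pm1$ and radius $1+\varepsilon$, it returns $2\varepsilon+\varepsilon^2$, while the optimal value is $\varepsilon^2$.

The second kind depends on the size of the problem. Dikin ellipsoids give a ratio $O(p^2)$ \cite{FLY,ZX}. Brieden et al.\ \cite{BGK} approximate the squared circumradius of any convex body within $O(n/\log n)$, which is optimal in the oracle model. These bounds do not improve as $p$ approaches $n$, where the problems become convex. On the negative side, norm maximization over polytopes, a limiting case of (UQ$_+$), has no constant-factor approximation unless P${}={}$NP \cite{Br}. Its exact solution is W[1]-hard in the dimension \cite{KKW}.

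We ask for the best ratio that depends on the excess alone. Our results are as follows.

\textbf{(i)} We approximate the convex-constrained (UQ$_+$) and (CC) in deterministic polynomial time within the factor
\begin{equation}\label{upper}
O\Big(\sqrt{(p-n)\log(p-n+1)}\Big)
\end{equation}
(see Sections 2 and 3). The degree of the polynomial does not depend on $p-n$. To our knowledge, this is the first polynomial-time bound that is free of both the data and the dimension. It improves on $O(n/\log n)$ whenever $p=o(n^2/\log^3n)$.

\textbf{(ii)} We prove that the exponent $1/2$ in (\ref{upper}) is optimal (see Section 4). Under the Exponential Time Hypothesis (ETH), neither problem can be approximated within $o(\sqrt k/\log k)$ in time $\psi(k)$ times a polynomial in the input size, whatever the function $\psi$. In particular, the degree of the polynomial in the exact algorithms of \cite{XYW} must grow with $k$. We also settle the two-sided case $k=1$ by a short reduction.

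\textbf{(iii)} We extend the method to an arbitrary quadratic objective over a polytope $\{s\in\R^N: As=\beta,\ s\ge0\}$ with $k$ equations, and obtain the ratio $64k+17$ (see Section 5). The classical ratio is $O(N^2)$ \cite{Ye,FLY}, and an approximation scheme is known for the simplex \cite{BdK}. Here the exponent $1$ is optimal under ETH, by a theorem of Dinur and Manurangsi \cite{DM}.

All data are rational. We write $v(\cdot)$ for an optimal value, $A_j$ for the $j$-th column of a matrix $A$, $e_j$ for the $j$-th unit vector, and $H^+$ for the pseudoinverse of $H$. As is usual in nonconvex programming \cite{BR,Ye}, an \emph{$\alpha$-approximate solution} of $\max f$ is a feasible point $x$ with
\[
f(x)-f_{\min}\ge (f_{\max}-f_{\min})/\alpha,
\]
where $f_{\min}$ and $f_{\max}$ are the extreme values of $f$ on the feasible region. If $f\ge0$ there, as for a squared distance, this implies $f(x)\ge f_{\max}/\alpha$. An $\alpha$-approximate solution of (CC) is a ball that contains $\Omega$ and has squared radius at most $\alpha\cdot v({\rm CC})$. The proofs in Sections 2 and 3 work for any rational inner product, so we take $Q=I$ there and let $\|\cdot\|$ be the Euclidean norm.

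\section{An SOCP Relaxation for Polytopes with Small Excess}

In this section we approximate the diameter of a linear image of a standard-form polytope. Let
\[
P=\{s\in\R^N:\ As=\beta,\ s\ge0\},\qquad A\in\R^{k\times N},\quad k\ge1,
\]
be nonempty and bounded, let $V\in\R^{n\times N}$, and put
\[
\Delta=\max_{s,s'\in P}\|V(s-s')\| .
\]
We call $\|V(s-s')\|$ the \emph{length} of the pair $s,s'$. We delete the coordinates that vanish on $P$ and then the dependent equations. Thus we may assume that $P$ contains a positive vector and that $A$ has full row rank, which is at most $k$.

\subsection{The Relaxation}
Replacing $V$ by $V-CA$, for any matrix $C$, changes no length. Define
\[
U(C)=\max_{s\in P}\sum_{j}s_j\|V_j-CA_j\|,\qquad
\Phi(s)=\inf_{C}\sum_js_j\|V_j-CA_j\| .
\]
The triangle inequality gives
\begin{equation}\label{triangle}
\Delta\le2U(C)\quad\text{for every }C.
\end{equation}
By linear programming duality, minimizing $U$ is the second-order cone program
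\[
{\rm (R)}\qquad\min_{C,y}\ \beta^Ty\quad{\rm s.~t.}\quad \|V_j-CA_j\|\le A_j^Ty,\quad j=1,\ldots,N .
\]
Relaxations of this type come from linear decision rules in robust optimization, see \cite{SBBH}. The conic dual of (R) is
\[
\max_{s,\zeta}\ \sum_jV_j^T\zeta_j\quad{\rm s.~t.}\quad As=\beta,\quad\sum_j\zeta_jA_j^T=0,\quad\|\zeta_j\|\le s_j,\quad j=1,\ldots,N .
\]
At every dual feasible point, $s\in P$ and the objective value is at most $\Phi(s)$.

Both programs have strictly feasible points that can be found by linear programming. For (R), the boundedness of $P$ gives a $y$ with $A^Ty>0$. For the dual, take a positive $s\in P$ and $\zeta=0$. The dual feasible set and the level sets of (R) are bounded, with bounds of polynomial encoding length. Hence, for rational $\varepsilon>0$, the ellipsoid method \cite{GLS} finds in polynomial time a rational $C$ and a rational $s\in P$ with
\begin{equation}\label{saddle}
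U(C)\le\Phi(s)+\varepsilon .
\end{equation}
The main task is to turn $s$ into a pair whose length is comparable to $\Phi(s)$, with a loss that depends only on $k$.

\subsection{Feasible Directions}
We construct directions that increase one coordinate by a large amount and restore the equations on a small, fixed set of coordinates. The weights below are approximate $\ell_1$ Lewis weights \cite{Le,CP}.

\begin{lem}\label{directions}
Let $s\in P$ have support $J$. In polynomial time we can find a point $s^\circ\in P$ with support $I\subseteq J$, weights $w_j>0$ and numbers $G_{ij}$ $(i\in I,\ j\in J)$ such that
\begin{equation}\label{gprops}
|I|\le(k+1)^2,\qquad W:=\sum_{j\in J}w_j\le4k+1,\qquad|G_{ij}|\le1,\qquad\sum_{j\in J}w_jG_{ij}^2\le1 .
\end{equation}
Moreover, the vectors
\[
z_j=\frac{s_j}{w_j}e_j-\sum_{i\in I}s_i^\circ G_{ij}e_i,\qquad j\in J,
\]
satisfy $Az_j=0$ and
\begin{equation}\label{mass}
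\sum_{j\in J}w_j\|Vz_j\|\ge\Phi(s).
\end{equation}
The same holds if $\|\cdot\|$ is replaced by any seminorm, both in (\ref{mass}) and in the definition of $\Phi$.
\end{lem}
\begin{proof}
For positive weights $w$, put
\[
H=\sum_{j\in J}\frac{s_j^2}{w_j}A_jA_j^T,\qquad \theta_j=s_j^2A_j^TH^+A_j .
\]
Start with $w_j=1/N$. As long as some $j\in J$ has $\theta_j>w_j^2$, double $w_j$. A doubling decreases $H$ in the semidefinite order and preserves its range, so no $\theta_j$ ever decreases. Hence every index that has been doubled satisfies $\theta_j>w_j^2/4$ from then on. Since
\[
\sum_{j\in J}\theta_j/w_j={\rm rank}\,H\le k,
\]
the doubled weights sum to at most $4k$, and the others sum to at most $1$. Therefore $W\le4k+1$ at all times, and the process stops after at most $N\log_2(N(4k+1))$ steps.

For the final weights, let $\alpha_j=s_jA_j/w_j$ and $G_{ij}=\alpha_i^TH^+\alpha_j$. Then $G_{jj}=\theta_j/w_j^2\le1$, so $|G_{ij}|\le1$ by the Cauchy--Schwarz inequality. Since $H=\sum_jw_j\alpha_j\alpha_j^T$, we also have $\sum_jw_jG_{ij}^2=G_{ii}\le1$.

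Consider the linear system
\[
\sum_{j\in J}\mu_js_jA_j=\beta,\qquad\sum_{j\in J}\mu_jw_j\alpha_j\alpha_j^T=H,\qquad\mu\ge0 .
\]
It has at most $k+k(k+1)/2\le(k+1)^2$ independent equations, and the all-ones vector solves it. Take a basic solution $\mu$. Set $s_j^\circ=\mu_js_j$ for $j\in J$ and $s_j^\circ=0$ otherwise. Then $s^\circ\in P$ and $|I|\le(k+1)^2$.

Finally, let $L=\sum_{i\in I}s_i^\circ e_i\alpha_i^TH^+$. Then $AL=HH^+$, so $ALA_j=A_j$ for $j\in J$. As $z_j=(s_j/w_j)(e_j-LA_j)$, we obtain $Az_j=0$ and
\[
\sum_{j\in J}w_j\|Vz_j\|=\sum_js_j\|V_j-(VL)A_j\|\ge\Phi(s).\qedhere
\]
\end{proof}

\subsection{Rounding}
Sampling in proportion to Lewis weights is a classical way to approximate zonoids \cite{BLM,CP}. There one shows that the sampling error is small. Here we keep the error in the constraints small, and use the fact that the error in the objective is large. Put $T=\lceil2\log_2(k+1)\rceil$.

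\begin{lem}\label{rounding}
Given $s\in P$, we can find in deterministic polynomial time a pair of points of $P$ of length at least $\Phi(s)/\big(12\sqrt{T(4k+1)}\big)$.
\end{lem}
\begin{proof}
We may assume $s\ne0$. Apply Lemma \ref{directions}. For each $j\in J$, take $m_j=\lceil2Tw_j\rceil$ Bernoulli variables with success probability $Tw_j/m_j\le1/2$, all independent. Let $\xi_j$ be their sum minus $Tw_j$. Then
\[
\E\xi_j=0,\qquad\xi_j\ge-Tw_j,\qquad Tw_j/2\le\E\xi_j^2\le Tw_j .
\]
Define
\[
X=\sum_{j\in J}\xi_jz_j,\qquad Y_i=\sum_{j\in J}\xi_jG_{ij}\quad(i\in I),\qquad\tau=\max\Big\{3T,\ \max_{i\in I}Y_i\Big\}.
\]
We have $AX=0$ and, coordinatewise, $X\ge-Ts-\tau s^\circ\ge-\tau(s+s^\circ)$. Thus, for every outcome, the two points
\begin{equation}\label{pair}
\frac{s+s^\circ}2\qquad\text{and}\qquad\frac{s+s^\circ}2+\frac X{2\tau}
\end{equation}
lie in $P$. This pair has length $\|VX\|/(2\tau)$. By independence, the Cauchy--Schwarz inequality and (\ref{mass}),
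\begin{equation}\label{variance}
\E\|VX\|^2\ge\frac T2\sum_{j\in J}w_j\|Vz_j\|^2\ge\frac{T\,\Phi(s)^2}{2W}.
\end{equation}

To control $\tau$, write $Y_i=\sum_l\eta_{il}$, with one centered summand for each Bernoulli variable. Then $|\eta_{il}|\le1$ and $\sum_l\E\eta_{il}^2\le T$ by (\ref{gprops}). Put
\[
Z=9T^2\Big(1+8^{-T}\sum_{i\in I}\prod_l(1+\eta_{il}+\eta_{il}^2)\Big).
\]
Since $e^\eta\le1+\eta+\eta^2$ for $|\eta|\le1$, the $i$-th product is at least $e^{Y_i}$. For $y\ge3T$ we have $y^2\le9T^2e^{y-3T}\le9T^28^{-T}e^y$. It follows that $\tau^2\le Z$. Each product has expectation $\prod_l(1+\E\eta_{il}^2)\le e^T$, and $|I|\le2^T$. Hence $\E Z\le18T^2$, and (\ref{variance}) gives
\[
\lambda:=\frac{\E\|VX\|^2}{\E Z}\ge\frac{\Phi(s)^2}{36\,TW}.
\]

The random variable $\|VX\|^2-\lambda Z$ has mean zero. There are at most $N+2TW$ Bernoulli variables. When some of them are fixed, the conditional expectation is an explicit rational number, computable in polynomial time. Fix them one at a time without decreasing this expectation. We reach an outcome with $\|VX\|^2\ge\lambda Z\ge\lambda\tau^2$. For this outcome, the pair (\ref{pair}) has squared length at least $\lambda/4\ge\Phi(s)^2/(144\,TW)$.
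\end{proof}

Lemma \ref{rounding} shows that (R) estimates $\Delta$ within $O(\sqrt{k\log(k+1)})$. One more round of linear programs yields the same factor for $\Delta^2$. Define
\[
\rho(k)=\Big\lceil100\sqrt{k\log_2(k+1)}\,\Big\rceil .
\]

\begin{thm}\label{polytope}
In deterministic polynomial time we can find a pair of points of $P$ whose length $\delta$ satisfies $\Delta^2\le\rho(k)\,\delta^2$.
\end{thm}
\begin{proof}
The algorithm returns the longest of the pairs found in the following steps.
\begin{enumerate}
\item Maximize and minimize each coordinate of $Vs$ over $P$. Let $\varepsilon$ be the largest range of a coordinate. If $\varepsilon=0$, then $\Delta=0$ and we stop.
\item Compute $C$ and $s$ satisfying (\ref{saddle}), and apply Lemma \ref{rounding} to $s$.
\item Put $\widetilde V=V-CA$. For each $j$, maximize and minimize $\widetilde V_j^TVs'$ over $s'\in P$.
\end{enumerate}
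Step 1 gives $\varepsilon\le\delta$. Step 2 then gives
\[
U(C)\le\big(12\sqrt{T(4k+1)}+1\big)\delta .
\]
Let $s',s''$ be a pair of length $\Delta$, and put $x=V(s'-s'')=\widetilde V(s'-s'')$. Step 3 guarantees $|\widetilde V_j^Tx|\le\|\widetilde V_j\|\,\delta$ for every $j$. Therefore
\[
\Delta^2=\sum_j(s'_j-s''_j)\widetilde V_j^Tx\le\delta\sum_j(s'_j+s''_j)\|\widetilde V_j\|\le2\delta\,U(C)\le2\big(12\sqrt{T(4k+1)}+1\big)\delta^2 .
\]
It remains to use $T\le3\log_2(k+1)$, $4k+1\le5k$ and $2(12\sqrt{15}+1)<100$.
\end{proof}

\section{Approximation Algorithms for Convex-Constrained (UQ$_+$) and (CC)}

Since the constraints have a common Hessian, they all become linear on a sphere. This reduces an intersection of balls to a family of polyhedra with the same excess.

\begin{thm}\label{main}
Suppose that $k=p-n\ge1$ and that $\Omega$ has an interior point. Then $(72\rho(k)+5)$-approximate solutions of the convex-constrained ${\rm(UQ_+)}$ and of ${\rm(CC)}$ can be found in deterministic polynomial time.
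\end{thm}
\begin{proof}
Write $\rho=\rho(k)$. Minimizing $\max_i(\|x-a_i\|^2-r_i^2)$ is a convex quadratic program, and its solution is a rational interior point of $\Omega$. Move the origin there. Write the constraints as $\|x\|^2+\ell_i(x)\le0$ with $\ell_i$ affine, and let $R=\max_{x\in\Omega}\|x\|$. We first find a point $\widehat x\in\Omega$ with
\begin{equation}\label{far}
R^2\le18\rho\,\|\widehat x\|^2 .
\end{equation}

For $t>0$, let $P_t=\{x:\ t+\ell_i(x)\le0,\ i=1,\ldots,p\}$. This polyhedron has two properties:
\begin{itemize}
\item[(a)] every $x\in P_t$ with $\|x\|^2\le t$ lies in $\Omega$;
\item[(b)] if $t\le R^2$, then $\Omega$ contains a point with $\|x\|^2=t$, and this point lies in $P_t$.
\end{itemize}

We test a value $t$ as follows. If $P_t$ is empty, the test fails. Otherwise, compute the point $y\in P_t$ of least norm. If $P_t$ is unbounded, find $y'\in P_t$ with $\|y'\|^2\ge t$. If $P_t$ is bounded, its constraint matrix has rank $n$. The slack vectors then form a standard-form polytope with $p-n=k$ equations, and $x$ is an affine function of the slacks. Theorem \ref{polytope} gives two points of $P_t$ at distance at least ${\rm diam}(P_t)/\sqrt\rho$. Let $y'$ be the one of larger norm, so that
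\[
\max_{x\in P_t}\|x\|\le\|y'\|+{\rm diam}(P_t)\le3\sqrt\rho\,\|y'\| .
\]
The test succeeds if $\|y\|^2\le t\le9\rho\|y'\|^2$. By (b), it succeeds whenever $t\le R^2$. After a success, bisection on the segment $[y,y']$ gives a point $\widehat x\in P_t$ with $t/(9\rho)\le\|\widehat x\|^2\le t$. By (a), $\widehat x\in\Omega$.

Start from $t=4r_1^2\ge R^2$ and halve $t$ until the test succeeds. This takes polynomially many steps, because $\Omega$ contains a ball about the origin whose radius has polynomial encoding length. At the first success we have $R^2\le2t$, which proves (\ref{far}).

For (CC), return the ball about the origin of squared radius $18\rho\|\widehat x\|^2$. It contains $\Omega$. Since $0,\widehat x\in\Omega$, we have $v({\rm CC})\ge\|\widehat x\|^2/4$, so the ratio is at most $72\rho$.

For (UQ$_+$), write $f_0(x)=f_0(0)+\|x\|^2+g^Tx$. By convex programming, find $x^+\in\Omega$ with
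\[
g^Tx^+\ge\max_{x\in\Omega}g^Tx-\|\widehat x\|^2 .
\]
Return the best point $\overline x$ among $0$, $\widehat x$ and $x^+$, and put $E=f_0(\overline x)-\min_\Omega f_0$. Then
\[
2E\ge f_0(0)+f_0(\widehat x)-2f_0(\widehat x/2)=\|\widehat x\|^2/2 .
\]
Together with (\ref{far}), this yields
\[
v({\rm UQ_+})\le f_0(x^+)+R^2+\|\widehat x\|^2\le f_0(\overline x)+4(18\rho+1)E .
\]
Hence $v({\rm UQ_+})-\min_\Omega f_0\le(72\rho+5)E$.
\end{proof}

\begin{remark}
Every point of $\Omega$ is the center of an enclosing ball of squared radius at most $4v({\rm CC})$. The quantity that is hard to estimate, and to which Theorem \ref{main} and Theorem \ref{hard} below refer, is the radius.
\end{remark}

\section{Hardness beyond the Threshold}

\subsection{Two-Sided Constraints}
Theorem \ref{main} has no analogue for two-sided constraints. The following observation closes the case left open in \cite{WX}.

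\begin{prop}
Deciding whether ${\rm(UQ_+)}$ is feasible is strongly NP-hard for $p=n+1$.
\end{prop}
\begin{proof}
Take a connected graph on the vertices $0,1,\ldots,n$ and an integer $c\ge0$. With $x_0:=0$, let $x^TQx$ be the sum of $(x_i-x_j)^2$ over all edges. Then $Q\succ0$. The $n+1$ constraints
\[
c\le x^TQx\le c,\qquad c\le x^TQx+x_i\le c+1,\quad i=1,\ldots,n,
\]
say that $x^TQx=c$ and $x\in[0,1]^n$. On this cube, the convex function $x^TQx$ takes exactly the values between $0$ and the size of a maximum cut. So the system is feasible if and only if the graph has a cut with at least $c$ edges. This is NP-hard to decide \cite{GJS}.
\end{proof}

\subsection{Convex Constraints}
We use ETH in the following standard form \cite{IPZ,GJS}: there is an $\varepsilon_0>0$ such that $3$-colorability of graphs with $m$ vertices and maximum degree $4$ cannot be decided in time $O(2^{\varepsilon_0m})$.

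\begin{thm}\label{hard}
Assume ETH. Let $\alpha(k)=o(\sqrt k/\log k)$, and let $\psi$ be any function. No algorithm that runs in time $\psi(k)$ times a polynomial in the input size finds $\alpha(k)$-approximate solutions of ${\rm(CC)}$, where $k=p-n$. The same holds for the convex-constrained ${\rm(UQ_+)}$, even with $f_0(x)=\|x\|^2$.
\end{thm}

The proof rests on a problem of selecting one vector from each of $k$ sets.

\begin{lem}\label{gap}
Fix an odd power $q$ of $3$ and a power $h$ of $3$, and suppose that $D:=32h<q/3$. Let $\Gamma$ be a graph with $m$ vertices and maximum degree $4$, where $m$ is sufficiently large in terms of $q$. In time $2^{O(m\log q/h)}$, with an absolute constant in the exponent, we can construct $q^2$ sets of vectors, given by their integer Gram matrix, with the following property. Let $\nu$ be the largest squared norm of a sum of at most one vector from each set. Then
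\[
\nu\ge q^{10}\ \text{ if $\Gamma$ is $3$-colorable},\qquad\nu\le9Dq^9\ \text{ otherwise}.
\]
\end{lem}

We encode a coloring by vector-valued polynomials, as Guruswami et al.\ \cite{GLRSW} do for parameterized constraint satisfaction. We compare restrictions of these polynomials to hyperplanes, and use the transitivity argument of Raz and Safra \cite{RS}. The exponent $1/2$ comes from using only $q^2$ hyperplanes while still detecting agreement of order $D/q$.

\begin{proof}
\emph{Step 1: the hyperplanes.}
Let $\F$ be the field with $q$ elements. Since $q\equiv3\pmod4$, we can form the field $\K=\F[\mathrm i]$ with $\mathrm i^2=-1$. Identify $\K^4$ with $\F^8$. All polynomials below have coefficients in $\F$, and their variables are $\F$-coordinates. We use two facts about a nonzero polynomial of total degree $d<q$. It vanishes on at most a fraction $d/q$ of the points. If it vanishes on a hyperplane, it is divisible by the equation of that hyperplane.

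For $t\in\K$, define
\[
\lambda_t(z)=z_0+tz_1+t^2z_2+t^3z_3,\qquad\ell_t={\rm Re}\,\lambda_t,\qquad\Pi_t=\{z\in\K^4:\ \ell_t(z)=0\}.
\]
Any four of the $\lambda_t$ are linearly independent over $\K$, by the Vandermonde determinant. Hence any four of the $\ell_t$ are linearly independent over $\F$. In particular, $|\Pi_t|=q^7$, and $|\Pi_t\cap\Pi_{t'}|=q^6$ for $t\ne t'$.

For $c\in\K^4$, put $\sigma_c(z)=\mathrm iz+c$ and
\[
L_{t,c}=\{z\in\Pi_t:\ \sigma_c(z)\in\Pi_t\}=\{z:\ \lambda_t(z)=\mathrm i\,\ell_t(c)\}.
\]
For fixed $c$, each of these sets has density $q^{-2}$ in $\K^4$, and any two intersect in a set of density $q^{-4}$. Apply the Cauchy--Schwarz inequality to the sum of the indicator functions of $r\le q^2$ of them. It shows that their union has density at least
\begin{equation}\label{union}
\frac{(rq^{-2})^2}{rq^{-2}+r^2q^{-4}}\ge\frac r{2q^2}.
\end{equation}

\emph{Step 2: colorings as polynomial identities.}
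Let $\mathcal H\subseteq\F$ be an additive subgroup of order $h$. The grid $\mathcal G=(\mathcal H+\mathrm i\mathcal H)^4$ has $h^8$ points. For any $z,z'\in\mathcal G$ there is a unique $c\in\mathcal G$ with $z'=\sigma_c(z)$.

Orient the edges of $\Gamma$, of which there are at most $2m$. Place the vertices at points of $\mathcal G$ so that each point receives at most $M_1=\lceil2m/h^8\rceil$ vertices, and each ordered pair of points receives at most $M_2=\lceil4m/h^{16}\rceil$ edges. Under a uniform $4$-wise independent placement, each count has mean at most half its bound and variance $O(m)$. By Chebyshev's inequality, all bounds hold with probability $1-O(h^{48}/m)$. We can therefore find a placement by searching a $4$-wise independent family of size $O(m^4)$.

An assignment of field elements to the vertices is now a table $y:\mathcal G\to\F^{M_1}$. Let $c,z\in\mathcal G$ and $1\le l\le M_2$. If there is an $l$-th edge from $z$ to $\sigma_c(z)$, let $S_{c,l}(z)$ and $S'_{c,l}(z)$ be the unit vectors of $\F^{M_1}$ that select its tail and its head, and let $\chi_{c,l}(z)=1$. Otherwise set all three to zero. Extend these functions from the grid to polynomials of degree at most $8h$.

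Let $x_1,\ldots,x_8$ be the $\F$-coordinates of $z$. A \emph{tuple} consists of $M_1$ polynomials $y=(y_1,\ldots,y_{M_1})$ and $8h^8M_2$ polynomials $g_{c,l,j}$, all of degree at most $D$. Its \emph{residuals} are
\[
\Psi_{c,l}(z)=\Big(S_{c,l}(z)^Ty(z)-S'_{c,l}(z)^Ty(\sigma_c(z))\Big)^2-\chi_{c,l}(z)-\sum_{j=1}^8g_{c,l,j}(z)\prod_{a\in\mathcal H}(x_j-a).
\]
They have degree at most $80h\le3D$.

We claim that $\Gamma$ is $3$-colorable if and only if some tuple has all residuals zero. Given a coloring with values in $\F_3$, extend its table to polynomials $y$ of degree at most $8h$. The first two terms of $\Psi_{c,l}$ then form a polynomial of degree at most $D$ that vanishes on $\mathcal G$. Division by the eight polynomials $\prod_{a\in\mathcal H}(x_j-a)$ leaves remainder zero and gives the $g_{c,l,j}$ \cite{Al}. Conversely, evaluate zero residuals on $\mathcal G$. The values of $y$ at the ends of each edge differ by $\pm1$. Applying an $\F_3$-linear map $\F\to\F_3$ that fixes $1$ gives a proper $3$-coloring.

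\emph{Step 3: the vectors.}
A \emph{label} for $t\in\K$ is the restriction of a tuple to $\Pi_t$. A label determines $\Psi_{c,l}(z)$ at every $z\in L_{t,c}$. Call it \emph{valid} if all these values are zero, for all $c\in\mathcal G$ and all $l$.

A tuple has $O(m/h^8)$ components, and a polynomial of degree at most $D$ on $\Pi_t$ has $O(h^7)$ coefficients. So there are $2^{O(m\log q/h)}$ labels, and we can list the valid ones. The $t$-th set contains, for each valid label $\omega$ for $t$, the indicator vector of the set $\{(z,\omega(z)):z\in\Pi_t\}$. The inner product of the vectors of a label $\omega$ for $t$ and a label $\omega'$ for $t'$ is
\[
\big|\{z\in\Pi_t\cap\Pi_{t'}:\ \omega(z)=\omega'(z)\}\big| .
\]
If $\Gamma$ is $3$-colorable, restrict one tuple with zero residuals to every hyperplane. This gives $\nu\ge q^4\cdot q^6$.

\emph{Step 4: the agreement graph.}
Now suppose that $\Gamma$ is not $3$-colorable, and select valid labels $\omega_t$ for some of the $t\in\K$. Join two selected indices $t\ne t'$ if $\omega_t=\omega_{t'}$ on all of $\Pi_t\cap\Pi_{t'}$. We prove two properties of this graph.

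(a) \emph{Two nonadjacent vertices $t,t'$ have at most $D$ common neighbors.} Some component of $\omega_t-\omega_{t'}$ is a nonzero polynomial of degree at most $D$ on $\Pi_t\cap\Pi_{t'}$. For each common neighbor $u$, it vanishes on the hyperplane $\Pi_t\cap\Pi_{t'}\cap\Pi_u$ of this space. These hyperplanes are distinct, since any four of the linear forms are independent. So there are at most $D$ of them.

(b) \emph{Every clique has at most $\kappa:=6Dq$ vertices.} Let $t_1,\ldots,t_r$ be a clique. We first show that one tuple restricts to all of its labels. Suppose that a tuple restricts to the first $j-1$ labels. On $\Pi_{t_j}$, each component of its difference from $\omega_{t_j}$ vanishes on the $j-1$ distinct hyperplanes $\Pi_{t_j}\cap\Pi_{t_i}$, $i<j$. That component is therefore $\ell_{t_1}\cdots\ell_{t_{j-1}}$ times a polynomial which is zero or has degree at most $D-j+1$. Extend this polynomial to $\F^8$ without raising its degree, and correct the tuple by the product. The new tuple restricts to the first $j$ labels.

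By Step 2, the final tuple has a nonzero residual $\Psi_{c,l}$. Since the labels are valid, this residual vanishes on $L_{t_1,c}\cup\cdots\cup L_{t_r,c}$. Now (\ref{union}) gives $r/(2q^2)\le3D/q$, that is, $r\le\kappa$.

\emph{Step 5: counting.}
Let a vertex $t$ have neighborhood $\mathcal N_t$ and degree $\delta_t$. Consider the vertices of $\mathcal N_t$ that have more than $(\delta_t+D)/2$ neighbors in $\mathcal N_t$. Any two of them have more than $D$ common neighbors. By (a) they form a clique, and by (b) there are at most $\kappa$ of them. Each remaining vertex of $\mathcal N_t$ is nonadjacent to at least $(\delta_t-D-2)/2\ge(\delta_t-\kappa)/2$ other vertices of $\mathcal N_t$. Hence $\mathcal N_t$ contains at least $\max\{\delta_t-\kappa,0\}^2/2$ ordered nonadjacent pairs.

By (a), each such pair lies in at most $D$ neighborhoods. Thus $\sum_t\max\{\delta_t-\kappa,0\}^2\le2Dq^4$, and the Cauchy--Schwarz inequality gives
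\[
\sum_t\delta_t\le\kappa q^2+\sqrt{2D}\,q^3\le7Dq^3 .
\]
Each selected vector has squared norm $q^7$. Adjacent indices give inner product $q^6$, and nonadjacent indices give at most $Dq^5$. The squared norm of the sum is therefore at most
\[
q^2\cdot q^7+7Dq^3\cdot q^6+q^4\cdot Dq^5\le9Dq^9.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
We turn the output of Lemma \ref{gap} into an intersection of balls. If one of the sets is empty, then $\Gamma$ is not $3$-colorable, so assume otherwise. Let $n$ be the total number of vectors and $G$ their Gram matrix. Consider the product of simplices
\[
P=\Big\{s\in\R^n:\ s\ge0,\ \ \sum_\omega s_{t,\omega}\le1\ \text{ for each }t\in\K\Big\}.
\]
It has $p=n+q^2$ facets, so $k=q^2$. Let $\mu=\max_{s\in P}s^T(G+I)s$. This maximum is attained at a vertex, so $\nu\le\mu\le\nu+q^2$. Thus $\mu\ge q^{10}$ if $\Gamma$ is $3$-colorable, and $\mu\le10Dq^9$ otherwise.

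Round the pivots of an $LDL^T$ factorization of $G+I$ down to powers of $4$. This gives a rational invertible matrix $B$ with $\|Bs\|^2\le s^T(G+I)s\le4\|Bs\|^2$. Since $0\in P$, the squared diameter of $BP$ lies in $[\mu/4,4\mu]$. Move the origin to a rational interior point of $BP$, and write the translated polytope as $P'=\{x:g_i^Tx\le1,\ i=1,\ldots,p\}$. Let $M$ be a rational upper bound for $\|x\|^2$ on $P'$, and put
\[
\Omega=\{x:\ \|x\|^2+Mg_i^Tx\le M,\ i=1,\ldots,p\}.
\]
This is an intersection of $p$ balls, and $\frac12P'\subseteq\Omega\subseteq P'$. Both $v({\rm CC})$ and $\max_\Omega\|x\|^2$ lie between ${\rm diam}(\Omega)^2/4$ and ${\rm diam}(\Omega)^2$, hence in $[\mu/64,4\mu]$. Consequently, an approximate solution of either problem with ratio less than $q/(2560D)$ decides whether $\Gamma$ is $3$-colorable.

Suppose that an algorithm as in the theorem exists, and let $0<\eta<1$. For an odd power $q$ of $3$, let $h$ be the least power of $3$ with $h\ge\eta^{-1}\log_2q$. Then $D\le96\eta^{-1}\log_2q$. Since $\alpha(q^2)=o(q/\log q)$, we can fix $q$ so large that $3D<q$ and $\alpha(q^2)<q/(2560D)$. Now $\psi(q^2)$ is a constant, and we decide $3$-colorability in time $2^{O(\eta m)}$. The constant in the exponent does not depend on $\eta$. For small $\eta$ this contradicts ETH.
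\end{proof}

\section{Extension to Nonconvex Quadratic Programming}

Lemma \ref{directions} holds for every seminorm. This allows us to treat
\[
{\rm (QP)}\qquad\max_{s\in P}\ f(s)=s^TMs+c^Ts,
\]
where $P$ is a standard-form polytope with $k$ equations as in Section 2, and $M$ is an arbitrary symmetric matrix.

\begin{thm}\label{qp}
A $(64k+17)$-approximate solution of ${\rm(QP)}$ can be found in deterministic polynomial time. Under ETH, no polynomial-time algorithm has ratio $O(k^{1-\varepsilon})$ for any fixed $\varepsilon>0$.
\end{thm}
\begin{proof}
Define $\Delta$, $U$ and $\Phi$ as in Section 2, with $V=I$ and with the seminorm
\[
\|z\|_*=\max_{s,s'\in P}(s-s')^TMz=\min\{\beta^T(y+y'):\ A^Ty\ge Mz,\ A^Ty'\ge-Mz\}.
\]
Now (R) is a linear program of polynomial size. Its optimal solution and multipliers give $C$ and $s\in P$ with $U(C)=\Phi(s)$. Apply Lemma \ref{directions} to $s$. If $\Delta=0$, then $f$ is affine on $P$ and the problem is a linear program. Otherwise, (\ref{triangle}) and (\ref{mass}) show that some $z_j$ satisfies $\|z_j\|_*\ge\Delta/(2W)$.

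Put $s^1=s^\circ+z_j$ and $s^2=s^\circ$. Both points lie in $P$, because $G_{ij}\le1$. By linear programming, find $s^3,s^4\in P$ with $(s^3-s^4)^TMz_j=\|z_j\|_*$. Writing $f_{ab}=f((s^a+s^b)/2)$, we have
\[
f_{13}-f_{14}-f_{23}+f_{24}=\tfrac12(s^1-s^2)^TM(s^3-s^4)\ge\frac\Delta{4W}.
\]
Hence $\max\{f_{13},f_{24}\}-f_{\min}\ge\Delta/(8W)$.

Next, let $s^+$ maximize over $P$ the linearization of $f$ at $s^\circ$. On $P$, this linearization differs from $f$ by at most $\Delta$, so $f_{\max}\le f(s^+)+2\Delta$. Let $\overline s$ be the best of $s^+$ and the two midpoints $(s^1+s^3)/2$ and $(s^2+s^4)/2$. Then
\[
f_{\max}-f(\overline s)\le2\Delta\le16W\big(f(\overline s)-f_{\min}\big).
\]
This gives the ratio $16W+1\le64k+17$.

For the lower bound we use the following theorem of Dinur and Manurangsi \cite{DM}. Under ETH, no polynomial-time algorithm approximates within $k^{1-\varepsilon}$ the largest number of simultaneously satisfiable binary constraints on $k$ variables, when the alphabet is part of the input. As in \cite{BR}, represent each variable by a simplex, with one vertex for each letter and one vertex that satisfies no constraint. The expected number of constraints satisfied by independent choices is a quadratic function on the product of these $k$ simplices. Its minimum is $0$, and its maximum is the optimum of the constraint satisfaction problem. It is affine in each block, so any point can be rounded to an assignment without loss.
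\end{proof}

\section{Conclusion}
The hidden convexity of uniform quadratic optimization for $p\le n$ is lost at a definite rate. For ball constraints, the best polynomial-time ratio in terms of the excess is $(p-n)^{1/2+o(1)}$ under ETH, both for (UQ$_+$) and for the squared Chebyshev radius. For two-sided constraints, one extra constraint already makes feasibility NP-hard. For an indefinite objective over a polytope, the corresponding exponent is $1$.

Our upper and lower bounds for ball constraints differ by a factor of order $(\log k)^{3/2}$. The logarithm in the upper bound comes from the maximum over the $O(k^2)$ correcting coordinates in Lemma \ref{rounding}. The one in the lower bound comes from storing a single color in an element of $\F$. We do not know whether the exact order is $\sqrt k$.

\end{document}
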